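\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,graphicx}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Hd}{\mathrm{H}}
\newcommand{\Tl}{\mathrm{T}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\SG}{\texttt{SG-Pursuit}}
\newcommand{\ASG}{\texttt{ASG-Pursuit}}

\title{Subspace Cluster Detection in Multi-attributed Networks\\ at Every Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A subspace cluster is a structured set of nodes together with a small set of attributes. The algorithm \SG{} of Chen, Zhou, Alim and Zhao searches for one by maximizing a score function, using head and tail projections with approximation factors $c_H$ and $c_T$. Its convergence theorem applies only if the restricted condition number $\kappa$ of the score is below $1.001$ and $c_H^2>7/8$.

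We give an algorithm, \ASG, that converges geometrically for all $\kappa$, $c_H$ and $c_T$, provided that the score is well behaved on unions of $O((\kappa+\log c_T)/c_H^2)$ clusters. It needs $O(\sqrt\kappa\log(1/\delta))$ gradients for accuracy $\delta$, and its estimation error does not depend on the smoothness constant. It also matches the best feasible score to any accuracy. For a globally $\kappa$-conditioned score, it does so with a union of $(\kappa+O(\sqrt\kappa+\log c_T))/c_H^2$ clusters. The leading term is optimal, including its constant: a generic algorithm that uses fewer than $\kappa/c_H^2$ clusters needs linearly many projections in the network size. For connected clusters and fixed $\kappa$, the running time is nearly linear.
\end{abstract}

\section{Introduction}

In a multi-attributed network each node carries a vector of measurements, such as the symptom counts of a hospital or the keyword frequencies of a user. An event of interest often involves a small connected group of nodes and is visible in only a few attributes. Chen, Zhou, Alim and Zhao~\cite{czaz} formulated the search for such a \emph{subspace cluster} as the maximization of a score under a topological constraint and a sparsity constraint. Their algorithm \SG{} is generic: it sees the topological constraint only through the approximate head and tail projections of Hegde, Indyk and Schmidt~\cite{his-approx,his-graph}. Their main theorem~\cite[Theorem~2.2]{czaz} bounds the distance to the true solution by a recursion. The recursion contracts only if the restricted condition number $\kappa$ is below $1.001$ (Remark~\ref{rem:source}), whereas the bounds on $\kappa$ that they derive for their example scores are all at least $2$.

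The related methods fall into three groups, compared in Table~\ref{tab:compare}. \textbf{Methods based on head and tail projections}~\cite{his-approx,his-graph,cz,czaz,zcy} handle general constraints when $\kappa$ is below a small constant. \textbf{Greedy methods} allow every $\kappa$. They include forward selection~\cite{ssz}, whose analysis adapts to head projections, greedy thresholding for overlapping groups~\cite{jrd}, and the approximate Frank--Wolfe method~\cite{zs}. \textbf{Thresholding methods for plain sparsity} also allow every $\kappa$, at the price of a larger support. The support grows by a factor $O(\kappa^2)$ in~\cite{jtk} and $O(\kappa)$ in~\cite{as21,as22}. Liu and Barber~\cite{lb} obtain every factor above $2\kappa-1$, and show that no thresholding operator does better in their iteration. Under a form of the Small-Set Expansion Hypothesis, no polynomial-time algorithm achieves a smaller power of $\kappa$~\cite{lmw}.

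Each group has a limitation. 1) \textbf{Conditioning.} The first group gives no guarantee for moderately correlated data. 2) \textbf{Dependence on accuracy.} In the second group, the size of the output grows with the required accuracy. 3) \textbf{Generality.} The third group relies on exact thresholding of coordinates or singular values. Axiotis and Sviridenko~\cite[Section~3.3]{as22} note that for other structures, graphs among them, even the factor $O(\kappa^2)$ does not follow automatically.

\begin{table}[t]
\centering
\caption{Comparison of related work at accuracy $\delta$. ``Size'' is the size of the output relative to the target. The $O(\cdot)$ notation treats $c_H$, $c_T$ and the slack $\eta>0$ as constants. Each work measures $\kappa$ on supports of its own working size.}
\label{tab:compare}
\medskip
\resizebox{\textwidth}{!}{%
\begin{tabular}{llcll}
\toprule
Method & Constraint & Every $\kappa$ & Size & Gradients\\
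\midrule
Head/tail methods~\cite{his-approx,cz,czaz,zcy} & generic & no & $O(1)$ & --\\
Forward selection~\cite{ssz} & sparsity & yes & $O(\kappa\log\frac1\delta)$ & exact refitting\\
Greedy thresholding~\cite{jrd} & groups & yes & $O(\kappa^2\log\frac\kappa\delta)$ & $O(\kappa\log\frac1\delta)$\\
Approximate Frank--Wolfe~\cite{zs} & generic & yes & $O(\kappa/\delta)$ & $O(\kappa/\delta)$\\
Regularized thresholding~\cite{as22} & sparsity & yes & $O(\kappa)$ & $O(\kappa\log\frac1\delta)$\\
Optimal thresholding~\cite{lb} & sparsity & yes & $(1+\eta)(2\kappa-1)$ & $O(\kappa\log\frac1\delta)$\\
\midrule
\ASG{} [this paper] & generic & yes & $(1+\eta)\kappa/c_H^2+O(1)$ & $O(\sqrt\kappa\log\frac1\delta)$\\
Lower bound [this paper] & generic & & $\kappa/c_H^2$ & \\
\bottomrule
\end{tabular}}
\end{table}

This paper removes the three limitations together. The main idea is to optimize over probability distributions on structured vectors, with a penalty on their second moment. The same penalty pays for rounding the distribution to a few clusters and limits the effect of noise. Our contributions are as follows.
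\begin{itemize}
\item \textbf{Convergence for all $\kappa$, $c_H$ and $c_T$.} \ASG{} satisfies a contracting error recursion whose noise term does not grow with the smoothness constant. It solves no subproblem exactly, and its number of gradient evaluations grows as $\sqrt\kappa$.
\item \textbf{A guarantee on the score.} The algorithm matches the best feasible score to any accuracy, with no noise term. The number of clusters it uses does not depend on the accuracy.
\item \textbf{Matching lower bounds.} For generic algorithms, the number $\kappa/c_H^2$ of clusters cannot be reduced. The order at which we assume restricted concavity and smoothness is optimal up to a constant factor when $\kappa$ is large. Both bounds are unconditional.
\end{itemize}

Section~\ref{sec:method} presents the method and its analysis. Section~\ref{sec:apps} gives applications, Section~\ref{sec:lower} states the lower bounds, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

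\section{Method \ASG}\label{sec:method}

We state the problem and the two projections, describe the algorithm, and then analyze it.

\subsection{Problem Formulation}

Let $\mathbb G=(\mathbb V,\mathbb E)$ be a network with $n$ nodes and $p$ attributes. Let $\M(k)$ be a family of node sets of size at most $k$, for example the connected ones. The problem of~\cite{czaz} is
\begin{equation}\label{eq:problem}
\max_{(x,y)\in\C} f(x,y)\quad\text{s.t.}\quad \supp(x)\in\M(k),\quad \|y\|_0\le s,
\end{equation}
where $x\in\R^n$, $y\in\R^p$ and $f$ is differentiable. We write $z=(x,y)\in\R^d$ with $d=n+p$. The norm $\|\cdot\|$ is Euclidean, and $z_S$ is $z$ with the entries outside $S$ set to zero.

The domain $\C$ is a \emph{box}, that is, a product of closed intervals that contain $0$ and may be unbounded. All domains in the examples of~\cite{czaz} are boxes. We denote the Euclidean projection onto $\C$ by $\Pi$.

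A \emph{pattern} is the union of a member of $\M(k)$ and a set of at most $s$ attributes. We call $z\in\C$ \emph{feasible} if its support is contained in a pattern. This includes every point allowed in~\eqref{eq:problem}.

\subsection{Head and Tail Projections on $\M(k)$}

Known projection algorithms may return slightly larger sets than those in $\M(k)$. We therefore fix a family $\M^+\supseteq\M(k)$ of sets of size at most $k^+$ that contains their outputs. A \emph{piece} is the union of a member of $\M^+$ and a set of at most $s$ attributes. The \emph{width} of a set is the least number of pieces that cover it, and the width of a vector is that of its support.

We assume maps $\Hd$ (head) and $\Tl$ (tail) from $\R^d$ to pieces, and constants $0<c_H\le1\le c_T$, such that
\begin{equation}\label{eq:oracles}
\|g_{\Hd(g)}\|\ge c_H\|g_S\|,\qquad \|g-g_{\Tl(g)}\|\le c_T\|g-g_S\|
\qquad\text{for all $g$ and all patterns $S$.}
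\end{equation}
Head and tail projections on $\M(k)$, as assumed in~\cite{czaz}, give such maps with the same constants. One applies them to the node part of $g$ and adds the $s$ attributes of largest magnitude, which takes $O(p)$ extra time.

A \emph{target} is a feasible $z^*$ with $z^*/c_H^2\in\C$. If $\C$ is a cone, such as $\R^d$ or $\R_+^d$, then every feasible point is a target. Theorem~\ref{thm:box} treats all feasible points of a bounded box.

\subsection{Algorithm Details}

The algorithm is given the constants $\gamma^-\le\gamma^+$ of Definition~\ref{def:rsc} below and a slack $\eta\in(0,1]$. Put $\kappa=\gamma^+/\gamma^-$ and
\begin{equation}\label{eq:params}
r=\Big\lceil\frac{(1+\eta)\kappa}{c_H^2}\Big\rceil,\quad
\lambda=\frac{\gamma^+}{r},\quad
N=\Big\lceil8\sqrt{\frac\kappa\eta}\,\Big\rceil,\quad
m=\Big\lceil\frac{4N}{c_H^2}\Big\rceil,\quad
h=h_1+h_2,\quad R=mN+h+2.
\end{equation}
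Here $h_1$ is the least nonnegative integer with $(1-c_H^2)^{h_1}(c_T^2-1)\le1$, and $h_2=\lceil16/(\eta c_H^2)\rceil$. Thus
\[
h=O\Big(\frac{1/\eta+\log c_T}{c_H^2}\Big),\qquad R=O\Big(\frac{\kappa/\eta+\log c_T}{c_H^2}\Big).
\]
We also write $\theta_t=2/(t+1)$, $A_t=t(t+1)/2$ and $L_t=2\gamma^+/t$.

\begin{algorithm}[t]
\caption{\ASG{} (accelerated \SG)}\label{alg:main}
\begin{algorithmic}[1]
\STATE $z^0=0$
\FOR{$i=0,\dots,I-1$}
\STATE $B=\Tl(z^i)$; then repeat $h$ times: $B\leftarrow B\cup\Hd(z^i_{B^c})$
\STATE $b_0=w_0=z^i_B$
\FOR{$t=1,\dots,N$}
\STATE $u_t=(1-\theta_t)b_{t-1}+\theta_tw_{t-1}$
\STATE $(v_t,w_t,\pi_t)=\texttt{Prox}\big(w_{t-1}+\nabla f(u_t)/L_t,\ \lambda/L_t,\ B\big)$
\STATE $b_t=(1-\theta_t)b_{t-1}+\theta_tv_t$
\ENDFOR
\STATE $z^{i+1}=\sum_t t\,u_t/A_N$ and $\pi=\sum_t t\,\pi_t/A_N$
\STATE $\hat z^{i+1}=\texttt{Round}(b_N,\pi)$
\ENDFOR
\RETURN $\tilde z=z^I_{\Tl(z^I)}$, and the vector $\hat z$ of largest score among $\hat z^1,\dots,\hat z^I$
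\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{$\texttt{Prox}(q,\tau,B)$}\label{alg:prox}
\begin{algorithmic}[1]
\STATE $\bar a_0=0$
\FOR{$j=1,\dots,m$}
\STATE $g=\bar a_{j-1}-q_{B^c}$, \ $\sigma=\tau+4/j$, \ $e=\Pi(-g/\sigma)$
\STATE $\omega_l=(-2g_le_l-\sigma e_l^2)^{1/2}$ for $l=1,\dots,d$
\STATE $a_j=e_{\Hd(\omega)}$, \ $\bar a_j=(1-\theta_j)\bar a_{j-1}+\theta_ja_j$
\ENDFOR
\RETURN $v=\Pi(q_B)+\bar a_m$, \ $w=\Pi(q_B)+\sum_j j\,\bar a_{j-1}/A_m$, and the distribution with mass $j/A_m$ at $a_j$
\end{algorithmic}
\end{algorithm}

Each iteration of Algorithm~\ref{alg:main} has three stages. \textbf{Line 3} prunes the current estimate to a base set $B$ whose width does not depend on $\kappa$.

\textbf{Lines 4--10} run $N$ accelerated gradient steps. The proximal step is Algorithm~\ref{alg:prox}. It is exact on $B$, and outside $B$ it averages $m$ vectors $a_j$, called \emph{atoms}, each supported in one piece. It returns two points: $v$ improves the score, and $w$ controls the distance to the target.

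\textbf{Line 11} replaces the mean $\bar a$ of the distribution $\pi$ by an average of $r$ atoms. Starting from $\zeta_0=0$, the procedure $\texttt{Round}(b,\pi)$ sets $\zeta_l=\zeta_{l-1}+(a-\bar a)/r$ for $l=1,\dots,r$. At each step it chooses the atom $a$ of $\pi$ that maximizes $\langle\nabla f(b),\zeta_l\rangle-\frac{\gamma^+}{2}\|\zeta_l\|^2$. It returns $b+\zeta_r$.

\subsection{Theoretical Analysis}

We use the restricted strong concavity and smoothness condition of~\cite{czaz}, with its order as a parameter.

\begin{definition}[RSC/RSS]\label{def:rsc}
The score $f$ satisfies RSC/RSS of order $R$, with constants $0<\gamma^-\le\gamma^+$, if
\[
\frac{\gamma^-}2\|z'-z\|^2\le f(z)+\langle\nabla f(z),z'-z\rangle-f(z')\le\frac{\gamma^+}2\|z'-z\|^2
\]
for all $z,z'\in\C$ such that $\supp(z)\cup\supp(z')$ has width at most $R$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $\kappa\ge1$, $c_H\in(0,1]$, $c_T\ge1$ and $\eta\in(0,1]$ be arbitrary, and let $f$ satisfy RSC/RSS of the order $R$ in~\eqref{eq:params}. For every target $z^*$, the iterates of \ASG{} satisfy
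\begin{align}
\|z^{i+1}-z^*\|^2&\le\alpha\|z^i-z^*\|^2+\beta\,(\varepsilon/\gamma^-)^2,\label{eq:rec-dist}\\
f(z^*)-f(\hat z^{i+1})&\le\frac{\gamma^-}2\Big(\alpha\|z^i-z^*\|^2-\|z^{i+1}-z^*\|^2\Big),\label{eq:rec-score}
\end{align}
where
\[
\alpha=1-\frac\eta8,\qquad
\beta=h+2+\frac r\kappa=O\Big(\frac{1/\eta+\log c_T}{c_H^2}\Big),\qquad
\varepsilon=\max_{S\text{ a piece}}\|[\nabla f(z^*)]_S\|.
\]
Each $\hat z^i$ lies in $\C$ and has width at most $r+h+1$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{theorem}\label{thm:output}
Under the same assumptions, the output $\tilde z\in\C$ is supported in one piece, and the output $\hat z\in\C$ has width at most
\[
\frac{(1+\eta)\kappa+O(1/\eta+\log c_T)}{c_H^2}.
\]
For every target $z^*$,
\begin{align}
\|\tilde z-z^*\|&\le(1+c_T)\Big(\alpha^{I/2}\|z^*\|+\sqrt{8\beta/\eta}\;\frac{\varepsilon}{\gamma^-}\Big),\label{eq:out-dist}\\
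f(\hat z)&\ge f(z^*)-\frac{\gamma^-}2\alpha^I\|z^*\|^2.\label{eq:out-score}
\end{align}
Each iteration uses $N+1=O(\sqrt{\kappa/\eta})$ gradients, one value of $f$, fewer than $R$ projections, and $O(Rd+rR(k^++s))$ further arithmetic operations.
\end{theorem}
\begin{proof}
Iterating~\eqref{eq:rec-dist} gives $\|z^I-z^*\|^2\le\alpha^I\|z^*\|^2+(8\beta/\eta)(\varepsilon/\gamma^-)^2$. By~\eqref{eq:oracles} we have $\|z^I-\tilde z\|\le c_T\|z^I-z^*\|$, and~\eqref{eq:out-dist} follows.

Next, multiply~\eqref{eq:rec-score} by $\alpha^{-(i+1)}$ and sum over $i$. The right side telescopes, so
\[
\big(f(z^*)-f(\hat z)\big)\sum_{i=1}^I\alpha^{-i}\le\frac{\gamma^-}2\|z^*\|^2 .
\]
The sum is at least $\alpha^{-I}$, which gives~\eqref{eq:out-score}.

Each of the $mN+h+1$ projections comes with $O(d)$ operations. In a step of \texttt{Round}, the objective is an affine function of $a$ minus a multiple of $\|a\|^2$. After $O(d)$ operations to form it, each of the $mN$ atoms is tested in time $O(k^++s)$. There are $r\le R$ such steps.
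\end{proof}

Two choices of $\eta$ are of most interest. With $\eta=1$, the noise term in~\eqref{eq:out-dist} is $O(\varepsilon/\gamma^-)$ for fixed $c_H$ and $c_T$. This order cannot be improved: for $f=-\frac{\gamma^-}2\|z\|^2$, two opposite feasible vectors of norm $\varepsilon/\gamma^-$ have the same $\varepsilon$. With $\eta=\kappa^{-1/2}$, the width is $(\kappa+O(\sqrt\kappa+\log c_T))/c_H^2$.

If RSC/RSS holds on $\R^d$, as assumed in~\cite{czaz}, one may always run the algorithm with $\C=\R^d$. The bound~\eqref{eq:out-dist} then holds for every feasible point of any domain. Projecting $\tilde z$ onto a box containing $z^*$ preserves the bound and does not enlarge the support.

\begin{remark}[Comparison with \SG]\label{rem:source}
The contraction factor in~\cite[Theorem~2.2]{czaz} is
\[
\frac{(c_T+1)\sqrt{2-2\alpha_0^2}}{1-\sqrt2\rho},\qquad \alpha_0=c_H(1-\rho)-\rho,
\]
where $\rho^2=1-1/\kappa$ in the statement and $\rho^2=1-1/\kappa^2$ in the proof. For it to be below $1$ with a positive denominator, one needs $\alpha_0>0$ and $2(1+c_T)^2(1-c_H^2)<1$, hence $c_H^2>7/8$. Since $\alpha_0\le1-2\rho$, one also needs $32\rho(1-\rho)<(1-\sqrt2\rho)^2$. This forces $\rho<0.03$ and $\kappa<1.001$. Boosting the head projection~\cite{his-approx} can meet the condition on $c_H$, but not the one on $\kappa$.

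We assume RSC/RSS at a higher order than~\cite{czaz}, and Theorem~\ref{thm:lower}(b) shows that the order must grow with $\kappa$. For quadratic scores, the hypotheses under which~\cite{czaz} obtains contraction still imply ours. Here we take $\M^+=\M(k)$ and let $\M(2k)$ contain the unions of two members, as their proof does. After scaling, the Hessian is $-\mathrm{Id}+K$, with $|z^\top Kz|\le0.0005\|z\|^2$ for $z$ of width $4$. A vector of width $682$ is a sum of $341$ disjointly supported vectors of width at most $2$. It therefore satisfies $|z^\top Kz|\le341\cdot0.0005\|z\|^2\le\|z\|^2/3$. So RSC/RSS of order $682$ holds with $\kappa=2$. With $\eta=1$, the parameters are then $N=12$, $m\le55$ and $h\le20$, so $R\le682$. We do not claim this implication for non-quadratic scores.
\end{remark}

\begin{remark}[Plain sparsity]
For $n=0$ and $c_H=c_T=1$, the vector $\hat z$ has at most $((1+\eta)\kappa+16/\eta+3)s$ nonzero entries. For a globally $\kappa$-conditioned score this gives $(\kappa+O(\sqrt\kappa))s$, asymptotically half of the threshold $(2\kappa-1)s$ of~\cite{lb}. For restricted condition numbers, note that~\cite{lb} needs the condition only at the sparsity of its output, while we need it at sparsity $O(\kappa s/\eta)$.
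\end{remark}

\begin{remark}[Connections to existing methods]
Several ingredients are known. Running Frank--Wolfe steps inside Nesterov's accelerated method~\cite{nesterov} is the sliding idea of Lan and Zhou~\cite{lz}; see~\cite{garber25} for versions that exploit sparsity. As there, only the number of gradients is accelerated, and Garber~\cite{garber26} proves lower bounds on the number of sparse projections in a related model. The second-moment penalty is a form of the squared latent group norm~\cite{jov} and the squared $k$-support norm~\cite{afs}. Rescaling to compensate for an approximate oracle appears in~\cite{kkl,zs}. \texttt{Round} derandomizes Maurey's sampling argument~\cite{pisier}, which is used for sparse optimization in~\cite{ssz}. Repeated head projections of a residual come from~\cite{his-approx}, restarts from a sparsified point appear in~\cite{jkt}, and the telescoping in Theorem~\ref{thm:output} is of the kind used in~\cite{lb}. What we add is the two-point inequality for approximate projections (Lemma~\ref{lem:prox}) and its combination with a pruning step that loses almost nothing (Lemma~\ref{lem:prune}).
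\end{remark}

\section{Example Applications}\label{sec:apps}

Consider the regularized negative squared error of~\cite{czaz},
\[
f(x,y)=-\|c-W^\top x-y\|^2-\tfrac12\|x\|^2-\tfrac12\|y\|^2 .
\]
Its Hessian is $-\mathrm{Id}-2\bar W^\top\bar W$ with $\bar W=[W^\top,\mathrm{Id}]$. So RSC/RSS holds at every order, with $\gamma^-=1$ and $\gamma^+=3+2\|W\|_{\rm op}^2$, and our results apply to \emph{every} attribute matrix $W$.

For connected clusters we use the following result of Hegde, Indyk and Schmidt~\cite{his-graph}. If $\M(k)$ consists of the connected sets of at most $k$ nodes in a connected graph, there are head and tail projections with $c_H^2=1/14$ and $c_T^2=7$. They run in time $O(|\mathbb E|\log^3n)$ and return connected sets of at most $k^+=O(k)$ nodes. Let $\M^+$ be the family of all such sets, and let $T_f$ be the time to evaluate $f$ and $\nabla f$.

\begin{theorem}[Connected clusters]\label{thm:connected}
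In this setting, let $\C$ be a cone, let $\delta\in(0,1/2]$, and let $f$ satisfy RSC/RSS of the order $R=O(\kappa)$ given by $\eta=1$. In time
\[
O\Big(\big(\sqrt\kappa\,T_f+\kappa(|\mathbb E|\log^3n+p)+\kappa^2(k+s)\big)\log\frac1\delta\Big)
\]
one can compute $\tilde z,\hat z\in\C$ such that the following hold for every feasible $z^*$.
\begin{itemize}
\item[(a)] $\tilde z$ is supported in one connected set of $O(k)$ nodes and $s$ attributes, and $\|\tilde z-z^*\|\le\delta\|z^*\|+O(\varepsilon/\gamma^-)$.
\item[(b)] $\hat z$ is supported in $O(\kappa)$ connected sets of $O(k)$ nodes each and $O(\kappa s)$ attributes, and $f(\hat z)\ge f(z^*)-\delta\gamma^-\|z^*\|^2$.
\end{itemize}
With $n$ times this running time, the nodes in (b) can be taken in a single connected set of size $O(\kappa k)$.
\end{theorem}

Several scores in~\cite{czaz} are defined on $[0,1]^d$, where a feasible point need not be a target. The next result covers them, with a width that is still linear in $\kappa$ and independent of the accuracy.

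\begin{theorem}[Bounded domains]\label{thm:box}
Let $\C$ be any box, let $0<\delta\le1/(2c_T^2)$, and put $r_0=(1+\log c_T)/c_H^2$. Let $f$ satisfy RSC/RSS of order $C\kappa r_0$, where $C$ is a sufficiently large absolute constant. With $O(\sqrt\kappa\log(1/\delta))$ gradients and $O(\kappa r_0\log^2(1/\delta))$ projections, one can compute $\hat z\in\C$ of width $O(\kappa r_0)$ such that, for every feasible $z^*$,
\[
f(\hat z)\ge f(z^*)-\delta\big(f(z^*)-f(0)\big)-\delta\gamma^-\|z^*\|^2 .
\]
\end{theorem}

For some constraints only a head projection is available. The accuracy then enters the width, but only additively.

\begin{theorem}[No tail projection]\label{thm:head}
Let $0<\delta\le\eta/16$. Start Line~3 from $B=\emptyset$, use $h_1=\lceil c_H^{-2}\ln(1/\delta)\rceil$ in~\eqref{eq:params}, and assume RSC/RSS of the resulting order. After $O(\eta^{-1}\log(1/\delta))$ iterations, $f(\hat z)\ge f(z^*)-\delta\gamma^-\|z^*\|^2$ for every target $z^*$. The width of $\hat z$ is at most $\big((1+\eta)\kappa+\ln(1/\delta)+O(1/\eta)\big)/c_H^2$.
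\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:connected}--\ref{thm:head}]
See Appendix~\ref{app:apps}.
\end{proof}

For unions of $k$ overlapping groups, greedy maximum coverage is a head projection with $c_H^2=1-1/e$. Theorem~\ref{thm:head} then uses $O(k(\kappa+\log(1/\delta)))$ groups, compared with $O(k\kappa^2\log(\kappa/\delta))$ in~\cite{jrd}.

\section{Lower Bounds}\label{sec:lower}

We call an algorithm \emph{generic} if it learns about $\M(k)$ only by calling $\Hd$ and $\Tl$. It may know $f$ completely, use randomness, and compute without limit. The instances below have $p=0$, $\C=\R^n$, $\M^+=\M(k)$ and a quadratic score.

\begin{theorem}\label{thm:lower}
Fix $\kappa\ge1$, $c_H\in(0,1]$ and $c_T>1$. For each task below and every sufficiently large fixed $k$, a generic algorithm that succeeds with probability at least $1/2$ on every instance needs $\Omega(n)$ projections in the worst case.
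\begin{itemize}
\item[(a)] Fix a positive integer $r<\kappa/c_H^2$ and a number $\nu\in(rc_H^2/\kappa,1)$. The score has $f(0)=0$ and satisfies RSC/RSS of every order with $\gamma^+/\gamma^-=\kappa$. The task is to return a vector of width at most $r$ whose score is at least $\nu$ times the optimum of~\eqref{eq:problem}.
\item[(b)] Fix a positive integer $R\le(\kappa-2)/(4c_H^2)$. The score satisfies RSC/RSS of order $R$ with $\gamma^+/\gamma^-\le\kappa$, and $\nabla f(x^*)=0$ for a feasible $x^*\ne0$. The task is to return any vector at distance less than $\|x^*\|/\sqrt2$ from $x^*$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The number of projections used by \ASG{} does not depend on $n$. Hence, for globally $\kappa$-conditioned scores, the least width at which a generic algorithm can match the optimum with $o(n)$ projections is $(1+o(1))\kappa/c_H^2$ as $\kappa\to\infty$. The theorem does not restrict algorithms designed for one particular family $\M(k)$.

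\section{Conclusions}\label{sec:concl}

Constant-factor head and tail projections suffice for subspace cluster detection at every condition number, and the price in output size is asymptotically $\kappa/c_H^2$. Our results are theoretical. The constant in the order $R$ is large, and we have not tested the method on data. It remains open whether the sharp width can be reached on bounded domains, or with RSC/RSS assumed only at the width of the output.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Write $F=-f$, $\mu=\gamma^-$, $L=\gamma^+$ and $c=c_H$. Fix a target $z^*$, a pattern $S^*\supseteq\supp(z^*)$ and an iteration $i$. Put
\[
E_i=\|z^i-z^*\|,\qquad D=\|z^*_{B^c}\|,\qquad J=\Ex_{a\sim\pi}\|a\|^2 .
\]
We use only~\eqref{eq:oracles} and the fact that patterns and outputs of the projections are pieces. Note that $A_t\theta_t=t$ and $A_t(1-\theta_t)=A_{t-1}$, with $A_0=0$.

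A box is convex, and it is closed under zeroing coordinates and under adding vectors with disjoint supports. Every atom lies in $\C$ and vanishes on $B$. By induction, all of $z^i,u_t,v_t,w_t,b_t$ lie in $\C$. Since $b_N=\sum_tt\,v_t/A_N$, we have
\begin{equation}\label{eq:mean}
[b_N]_{B^c}=\Ex_\pi a=\bar a .
\end{equation}
So $\hat z^{i+1}$ equals $[b_N]_B$ plus an average of $r$ atoms. It lies in $\C$ and has width at most $h+1+r$.

The vectors $u_t$, $b_t$, $\hat z^{i+1}$ and $z^*$ are all supported in the union of $B$, $S^*$ and the $mN$ pieces found by \texttt{Prox}. This union has width at most $R$, so RSC/RSS applies to any two of them.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:prune} and~\ref{lem:acc} below give
\[
F(b_N)-F(z^*)+\frac\lambda2J+\frac\mu2E_{i+1}^2
\le\frac\mu2\Big[\frac{8\kappa}{N^2}+\Big(\frac{\kappa}{c^2r}+\frac{32\kappa}{c^2mN}\Big)\Big(1+\frac\eta8\Big)\Big]E_i^2 .
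\]
By~\eqref{eq:params}, $\frac{32\kappa}{c^2mN}\le\frac{8\kappa}{N^2}\le\frac\eta8$ and $\frac\kappa{c^2r}\le\frac1{1+\eta}\le1-\frac\eta2$. The bracket is thus at most $\frac\eta8+(1-\frac{3\eta}8)(1+\frac\eta8)\le\alpha$. Hence
\begin{equation}\label{eq:key}
F(b_N)-F(z^*)+\frac\lambda2J\le\frac\mu2\big(\alpha E_i^2-E_{i+1}^2\big).
\end{equation}
We bound the left side from below in two ways.

\emph{The score.} Let $Q(\zeta)=\langle\nabla F(b_N),\zeta\rangle+\frac L2\|\zeta\|^2$. For every $\zeta$,
\[
\Ex_\pi\,Q\Big(\zeta+\frac{a-\bar a}r\Big)=Q(\zeta)+\frac L{2r^2}\Ex_\pi\|a-\bar a\|^2\le Q(\zeta)+\frac{LJ}{2r^2}.
\]
Each step of \texttt{Round} chooses the atom that minimizes $Q$, so $Q(\zeta_r)\le LJ/(2r)=\lambda J/2$. By smoothness, $F(\hat z^{i+1})\le F(b_N)+\lambda J/2$. With~\eqref{eq:key}, this proves~\eqref{eq:rec-score}.

\emph{The distance.} Let $g^*=\nabla F(z^*)$ and $U=B\cup S^*$. The set $U$ has width at most $h+2$, so $\|g^*_U\|^2\le(h+2)\varepsilon^2$ and
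\[
|\langle g^*_U,b_N-z^*\rangle|\le\frac{(h+2)\varepsilon^2}{2\mu}+\frac\mu2\|b_N-z^*\|^2 .
\]
Outside $U$, the vector $b_N-z^*$ agrees with $\bar a$ by~\eqref{eq:mean}. Each atom is supported in one piece, so
\[
|\langle g^*_{U^c},b_N-z^*\rangle|\le\varepsilon\,\Ex_\pi\|a\|\le\frac{\varepsilon^2}{2\lambda}+\frac\lambda2J .
\]
RSC gives $F(b_N)-F(z^*)\ge\langle g^*,b_N-z^*\rangle+\frac\mu2\|b_N-z^*\|^2$. Since $\mu/\lambda=r/\kappa$, the left side of~\eqref{eq:key} is at least $-\beta\varepsilon^2/(2\mu)$. This proves~\eqref{eq:rec-dist}.
\end{proof}

\begin{lemma}[Pruning]\label{lem:prune}
The set $B$ of Line~3 satisfies $D^2\le(1+\eta/8)E_i^2$ and $\|z^i_B-z^*\|^2\le2E_i^2$.
\end{lemma}
\begin{proof}
Write $z=z^i$, and let $B_j$ be the set after $j$ head projections. Put
\[
M_j=\|z_{B_j^c}\|^2,\qquad Y_j=\|z_{S^*\setminus B_j}\|^2,\qquad Z=\|z_{(S^*)^c}\|^2 .
\]
The tail inequality gives $M_0\le c_T^2Z$, and the head inequality gives $M_{j+1}\le M_j-c^2Y_j$. As $Y_j\ge M_j-Z$, we get
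\begin{equation}\label{eq:peel}
M_{j+1}-Z\le(1-c^2)(M_j-Z).
\end{equation}
By the choice of $h_1$, it follows that $M_{h_1}\le2Z$. The sequence $Y_j$ is nonincreasing, so the last $h_2$ steps give $h_2c^2Y_h\le M_{h_1}$. Thus $Y_h\le\xi^2Z$, where $\xi^2=\eta/8$.

Let $X=\|(z-z^*)_{S^*\setminus B}\|$. Then $X^2+Z\le E_i^2$, and the Cauchy--Schwarz inequality gives
\[
D\le X+\xi\sqrt Z\le\sqrt{1+\xi^2}\,E_i .
\]
Finally, $z_B-z^*=(z-z^*)_{B\cup S^*}-z_{S^*\setminus B}$ has norm at most $(1+\xi)E_i\le\sqrt2E_i$.
\end{proof}

\begin{lemma}[Accelerated steps]\label{lem:acc}
Lines 4--10 ensure that
\[
F(b_N)-F(z^*)+\frac\lambda2J+\frac\mu2E_{i+1}^2\le\frac{2L}{N^2}\|z^i_B-z^*\|^2+\Big(\lambda+\frac{32L}{mN}\Big)\frac{D^2}{2c^2}.
\]
\end{lemma}
\begin{proof}
Let $J_t=\Ex_{\pi_t}\|a\|^2$, and define
\[
\ell_t(z)=F(u_t)+\langle\nabla F(u_t),z-u_t\rangle,\qquad \psi_t(z)=\ell_t(z)+\frac{L_t}2\|z-w_{t-1}\|^2 .
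\]
We have $b_t-u_t=\theta_t(v_t-w_{t-1})$, $L\theta_t\le L_t$ and $\ell_t(b_{t-1})\le F(b_{t-1})$. Smoothness therefore gives
\[
F(b_t)\le\ell_t(b_t)+\frac{L\theta_t^2}2\|v_t-w_{t-1}\|^2\le(1-\theta_t)F(b_{t-1})+\theta_t\psi_t(v_t).
\]
Up to an additive constant, $\psi_t(z)=\frac{L_t}2\|z-q\|^2$, where $q$ is the first argument of \texttt{Prox} in Line~7. Lemma~\ref{lem:prox} with $\tau=\lambda/L_t$ gives
\[
\psi_t(v_t)+\frac\lambda2J_t+\frac{L_t}2\|w_t-z^*\|^2\le\psi_t(z^*)+\Big(\lambda+\frac{8L_t}{m+1}\Big)\frac{D^2}{2c^2}.
\]
By RSC, $\ell_t(z^*)\le F(z^*)-\frac\mu2\|u_t-z^*\|^2$. Put $G_t=F(b_t)-F(z^*)$. We combine the three inequalities, multiply by $A_t$, and use $tL_t=2L$:
\begin{multline*}
A_tG_t-A_{t-1}G_{t-1}+\frac{t\lambda}2J_t+\frac{t\mu}2\|u_t-z^*\|^2\\
\le L\big(\|w_{t-1}-z^*\|^2-\|w_t-z^*\|^2\big)+\Big(t\lambda+\frac{16L}{m+1}\Big)\frac{D^2}{2c^2}.
\end{multline*}
Sum over $t=1,\dots,N$ and divide by $A_N\ge N^2/2$. The claim follows because $w_0=z^i_B$, $\sum_ttJ_t/A_N=J$, and $\sum_tt\|u_t-z^*\|^2/A_N\ge E_{i+1}^2$ by convexity.
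\end{proof}

\begin{lemma}[Two-point inequality]\label{lem:prox}
For all $q\in\R^d$ and $\tau\ge0$, the output $(v,w,\pi')$ of $\texttt{Prox}(q,\tau,B)$ satisfies
\[
\|v-q\|^2+\tau\,\Ex_{\pi'}\|a\|^2+\|w-z^*\|^2\le\|z^*-q\|^2+\Big(\tau+\frac8{m+1}\Big)\frac{D^2}{c^2}.
\]
\end{lemma}
\begin{proof}
On $B$, both $v$ and $w$ equal the projection of $q_B$ onto a convex set that contains $z^*_B$. Hence
\[
\|(v-q)_B\|^2+\|(w-z^*)_B\|^2\le\|(z^*-q)_B\|^2 .
\]
It remains to treat $B^c$. Put $z^\circ=z^*_{B^c}$, so that $\|z^\circ\|=D$.

\emph{One atom.} Consider step $j$. The number $e_l$ maximizes $a\mapsto-2g_la-\sigma a^2$ over the $l$-th interval of $\C$. The maximum is $\omega_l^2$, and it is nonnegative because the interval contains $0$. The interval also contains $z^\circ_l/c^2$, since $z^*$ is a target. By the head inequality,
\begin{equation}\label{eq:atom}
-2\langle g,a_j\rangle-\sigma\|a_j\|^2=\|\omega_{\Hd(\omega)}\|^2\ge c^2\|\omega_{S^*}\|^2\ge-2\langle g,z^\circ\rangle-\frac{\sigma D^2}{c^2}.
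\end{equation}

\emph{One step.} Put $\Delta_j=\|\bar a_j-q_{B^c}\|^2-\|z^\circ-q_{B^c}\|^2$ and $d_j=\|a_j-\bar a_{j-1}\|^2$. Expanding the squares gives
\begin{align*}
\Delta_j&=\Delta_{j-1}+2\theta_j\langle g,a_j-\bar a_{j-1}\rangle+\theta_j^2d_j,\\
2\langle g,z^\circ-\bar a_{j-1}\rangle&=-\Delta_{j-1}-\|\bar a_{j-1}-z^\circ\|^2 .
\end{align*}
Insert~\eqref{eq:atom}, multiply by $A_j$, and use $j\sigma=j\tau+4$:
\begin{equation}\label{eq:step}
A_j\Delta_j-A_{j-1}\Delta_{j-1}+j\|\bar a_{j-1}-z^\circ\|^2
\le(j\tau+4)\Big(\frac{D^2}{c^2}-\|a_j\|^2\Big)+\frac{2j}{j+1}d_j .
\end{equation}

\emph{The terms $d_j$.} Expanding $\|\bar a_j\|^2$ gives the identity
\[
\frac{j-1}{j+1}d_j=\|a_j\|^2+\frac{j-1}2\|\bar a_{j-1}\|^2-\frac{j+1}2\|\bar a_j\|^2 .
\]
Sum it over $2\le j\le m$ and drop the negative terms. Since $\bar a_1=a_1$,
\[
\sum_{j\ge2}\frac{j-1}{j+1}d_j\le\frac12\|a_1\|^2+\sum_{j\ge2}\|a_j\|^2 .
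\]
Moreover, $d_1=\|a_1\|^2$, and $2j\le4(j-1)$ for $j\ge2$. Therefore $\sum_j\frac{2j}{j+1}d_j\le4\sum_j\|a_j\|^2$.

Summing~\eqref{eq:step} over $j$ now yields
\[
A_m\Delta_m+\sum_jj\|\bar a_{j-1}-z^\circ\|^2+\tau\sum_jj\|a_j\|^2\le(A_m\tau+4m)\frac{D^2}{c^2}.
\]
Divide by $A_m$, and note that $4m/A_m=8/(m+1)$. By convexity, the second term becomes at least $\|w_{B^c}-z^\circ\|^2$. Adding the inequality on $B$ completes the proof.
\end{proof}

\section{Proofs of Theorems~\ref{thm:connected}--\ref{thm:head}}\label{app:apps}

\subsection{Connected clusters}

Parts (a) and (b) and the running time follow from Theorem~\ref{thm:output} with $\eta=1$ and $I=O(\log(1/\delta))$.

For the last claim, take each node $o$ in turn as a root. Run the algorithm on the subgraph induced by the nodes within distance $k$ of $o$, with all other node coordinates fixed at zero. Connected sets of this subgraph are connected in $\mathbb G$, so RSC/RSS is inherited. The output of the run is covered by $O(\kappa)$ connected sets. Each can be joined to $o$ by a path of length at most $k$, which gives one connected set of $O(\kappa k)$ nodes.

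Return the output of largest score over all roots. If $o$ lies in a member of $\M(k)$ that contains $\supp(x^*)$, then $z^*=(x^*,y^*)$ is a target for the run rooted at $o$. So the score bound in (b) holds. \qed

\subsection{Bounded domains}

We first build a head projection with factor $\sqrt{1-\delta}$ whose width does not depend on $\delta$. Given $g$, apply Theorem~\ref{thm:output} on $\R^d$ to the score $-\frac12\|z-g\|^2$, with $\gamma^-=\gamma^+=\eta=1$ and $I=\lceil8\ln(1/\delta)\rceil$. This takes $O(r_0\log(1/\delta))$ projections. Let $\Hd'(g)$ be the support of the output $\hat z$. Its width is at most some $r_1=O(r_0)$. For every pattern $S$, inequality~\eqref{eq:out-score} with target $g_S$ gives
\[
\|g\|^2-\|g_{\Hd'(g)}\|^2\le\|\hat z-g\|^2\le\|g\|^2-\|g_S\|^2+\delta\|g_S\|^2 .
\]
Thus $\|g_{\Hd'(g)}\|^2\ge(1-\delta)\|g_S\|^2$.

Now take the sets of width at most $r_1$ as the new pieces. Run \ASG{} on $f$ and $\C$ with the projections $\Hd'$ and $\Tl$, with $\eta=1$ and the same $I$. Since $1-\delta\ge1/2$ and $\delta(c_T^2-1)\le1$, we have $h=O(1)$ and $r,R=O(\kappa)$. This gives the stated order, width and counts.

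For every feasible $z^*$, the point $(1-\delta)z^*$ is a target. By~\eqref{eq:out-score}, $f(\hat z)\ge f((1-\delta)z^*)-\delta\gamma^-\|z^*\|^2$. Finally, RSC makes $f$ concave on the segment from $0$ to $z^*$, so $f((1-\delta)z^*)\ge(1-\delta)f(z^*)+\delta f(0)$. \qed

\subsection{No tail projection}

We use the notation of Lemma~\ref{lem:prune}. Now $M_0-Z=\|z_{S^*}\|^2\le2E_i^2+2\|z^*\|^2$. By~\eqref{eq:peel}, $M_{h_1}\le2Z'$, where $Z'=Z+\delta E_i^2+\delta\|z^*\|^2$. The rest of that proof applies with $Z'$ in place of $Z$. So the lemma holds with $E_i^2$ replaced by $(1+\delta)E_i^2+\delta\|z^*\|^2$.

Put $\alpha'=1-\eta/16$, so that $\alpha(1+\delta)\le\alpha'$. The proof of~\eqref{eq:rec-score} then gives
\[
f(z^*)-f(\hat z^{i+1})-\frac{\gamma^-}2\delta\|z^*\|^2\le\frac{\gamma^-}2\big(\alpha'E_i^2-E_{i+1}^2\big).
\]
Telescoping as in Theorem~\ref{thm:output} gives $f(z^*)-f(\hat z)\le\frac{\gamma^-}2(\delta+(\alpha')^I)\|z^*\|^2$. Take $I=\lceil16\eta^{-1}\ln(1/\delta)\rceil$. The width is at most $r+h$. \qed

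\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{The hidden block}

Split $n=Kk$ nodes into $K\ge k$ blocks $V_1,\dots,V_K$ of size $k$. Let $P$ be the orthogonal projection that averages a vector over each block, and put $\ell=\lceil c_H^2k\rceil$. A \emph{decoy} is a set of at most $\ell$ nodes with at most one node in each block. The family $\M_j$ consists of all decoys and the block $V_j$.

For a query $g$, choose the $\ell$ blocks with the largest values of $\|g_{V_j}\|_\infty$, and an entry of largest magnitude in each. Call the resulting set $S(g)$ the \emph{default answer}. It maximizes $\|g_S\|$ over all decoys $S$.

If $V_j$ is not a chosen block, then $\|g_{S(g)}\|^2\ge\ell\|g_{V_j}\|_\infty^2\ge c_H^2\|g_{V_j}\|^2$. So $S(g)$ is a valid head answer for $\M_j$. It is a valid tail answer whenever $\|g\|\le c_T\|g-g_{V_j}\|$, and this fails only if $\|g_{V_j}\|^2>(1-c_T^{-2})\|g\|^2$. Hence the default answer to a query is invalid for at most $k_0=k+c_T^2/(c_T^2-1)$ indices $j$. The projections for $\M_j$ return the default answer when it is valid, and an optimal set otherwise.

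In each part below, the score is the same for all $j$, and \emph{no vector is a correct output for two different $j$}. This implies the theorem. Indeed, suppose an algorithm makes at most $q$ calls. Fix its random bits and run it for at most $q$ calls with default answers. For all but $qk_0$ indices $j$, its run on $\M_j$ is identical to this run. So it succeeds for at most $qk_0+1$ indices. Averaging over the random bits gives $qk_0+1\ge K/2$, that is, $q=\Omega(n)$.

We use one consequence of the Cauchy--Schwarz inequality. If $x$ has at most $r$ nonzero entries in each block and at most $r\ell$ in total, then
\begin{equation}\label{eq:spread}
\|Px\|^2\le\frac rk\|x\|^2,\qquad|\mathbf 1^\top x|\le\sqrt{r\ell}\,\|x\|.
\end{equation}

\subsection{Part (a)}

Let
\[
f(x)=\mathbf 1^\top x-\frac12\|Px\|^2-\frac\kappa2\|x-Px\|^2 .
\]
This is a Laplacian-plus-ridge objective, as in~\cite{lmw}, on a disjoint union of cliques. It has $\gamma^-=1$ and $\gamma^+=\kappa$ at every order. The optimum over $\M_j$ is at least $f(\mathbf 1_{V_j})=k/2$.

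Take $k$ large enough that $\ell>r$. Suppose $x$ has width at most $r$ for both $\M_j$ and $\M_{j'}$, where $j\ne j'$. The first cover shows that $x$ has at most $r$ nonzero entries in each block other than $V_j$, and the second shows the same for $V_j$. Each set in the first cover then contains at most $\ell$ nonzero entries. So~\eqref{eq:spread} applies, and
\[
f(x)\le\sqrt{r\ell}\,\|x\|-\frac\kappa2\Big(1-\frac rk\Big)\|x\|^2\le\frac{r\ell}{2\kappa(1-r/k)}=\Big(\frac{rc_H^2}\kappa+o(1)\Big)\frac k2
\]
as $k\to\infty$. For large $k$ this is less than $\nu k/2$, so $x$ is not a correct output. \qed

\subsection{Part (b)}

Put $t=Rc_H^2$ and
\[
f(x)=-\frac{1+t}2\|x-Px\|^2-\frac1{2k}(\mathbf 1^\top x-k)^2 .
\]
The point $x^*=\mathbf 1_{V_j}$ is feasible for $\M_j$, and $\nabla f(x^*)=0$. These points have norm $\sqrt k$ and pairwise distance $\sqrt{2k}$, so no output is correct for two of them.

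It remains to verify RSC/RSS of order $R$. The Hessian form of $-f$ is
\[
Q(x)=(1+t)\|x-Px\|^2+(\mathbf 1^\top x)^2/k .
\]
Let $x$ be a unit vector of width at most $R$ for $\M_j$. Write $x=a\mathbf 1_{V_j}/\sqrt k+x'$ with $x'\perp\mathbf 1_{V_j}$, and put $b=\|x'\|$. The part of $x'$ on $V_j$ has mean zero, and the part outside $V_j$ satisfies~\eqref{eq:spread} with $R$ in place of $r$. Hence $\|Px'\|^2\le Rb^2/k$ and $|\mathbf 1^\top x'|/\sqrt k\le(\sqrt t+o(1))\,b$. It follows that, uniformly in $x$ and $K$,
\[
Q(x)=(1+t)b^2+(a+\vartheta b)^2+o(1)\qquad\text{for some }|\vartheta|\le\sqrt t .
\]
This form in $(a,b)$ has determinant $1+t$ and trace at most $2(1+t)$. Its eigenvalues therefore lie between the two positive numbers $1+t\pm\sqrt{t(1+t)}$. Their ratio is $(\sqrt{1+t}+\sqrt t)^2<4t+2\le\kappa$. For large $k$, RSC/RSS of order $R$ thus holds with $\gamma^+/\gamma^-\le\kappa$. \qed

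\end{document}
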